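# Minimal risk and the comparison of incomplete Lévy markets

Claude

*Autonomous unpublished manuscript*

#### Abstract

We ask when one jump diffusion market is better than another for every risk minimizing trader. The markets have constant coefficients, square integrable returns and cone constraints, and both may be incomplete. They satisfy a nondegeneracy condition which, for one stock with positive drift and a Brownian component, excludes at most one value of the drift. To each market we attach a function $I(q)$, $q\in\mathbb R$, given by a finite-dimensional maximization problem for a HARA utility. Let $\lambda^*=\inf_q I(q)/\bar I(q)$. We prove that if $\lambda<\lambda^*$, then for all large $T$ the minimal risk in the first market with horizon $T$ is at most that in the second market with horizon $\lambda T$. This holds with equal initial capital, and for all law invariant convex risk measures at once. If $\lambda>\lambda^*$ it fails for every $T$. We also show that an incomplete market need not be asymptotically equivalent to complete markets.

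Key words: convex risk measure, jump diffusion market, stochastic differential game, stochastic dominance, Blackwell order, Rényi divergence, doubling of variables.

Mathematics Subject Classification (2020): 91G10, 91G70, 60G51, 93E20, 91A15, 62B15, 60E15.

## 1 Introduction

We study the smallest risk that a trader can achieve in a Lévy market. Mataramvura and Øksendal [19] wrote this problem as a game between the trader and the market. For risk measures with a penalty of divergence type they derived a nonlinear Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. Each penalty needs its own solution, and general risk measures are not covered. It is therefore hard to see which features of the market determine the minimal risk.

We answer this question for long horizons and for all law invariant convex risk measures together. Say that one market dominates another if, from the same capital, its minimal risk is no larger for any such risk measure. For the regular markets of Definition 2.1 we show that dominance is governed by a single function of one real variable, the *profile* of the market. In the long run, $T$ years in one market dominate $\lambda T$ years in another when $\lambda$ is below the infimum of the ratio of the profiles. They never do when $\lambda$ is above it. The inequality between the minimal risks has no error term, and the horizon from which it holds does not depend on the risk measure.

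A complete market is a pair of measures, that is, a binary statistical experiment. For repeated binary experiments with bounded log-likelihood ratios, the corresponding result is the theorem of Mu, Pomatto, Strack and Tamuz [20] on Blackwell dominance in large samples. In our problem each side carries a whole family of pricing measures, which can be changed adaptively in time. We show that this family cannot in general be replaced by one measure, even asymptotically.

Section 2 describes the model and the problem. Section 3 introduces the profile. In Section 4 we state and prove the comparison theorem (Theorem 4.1), and in Section 5 we give examples. Section 6 compares incomplete markets with complete ones (Theorem 6.1).

## 2 The market model

Let $B$ be an $n$-dimensional Brownian motion and $N$ an independent Poisson random measure with Lévy measure $\nu$ on $\mathbb R^n$. We use the augmented filtration $\{\mathcal F_t\}$ that they generate, and write $\tilde N$ for the compensated measure. There is a bond with price 1, and there are $n$ risky assets with cumulative returns

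$$R(t)=bt+\sigma B(t)+\int_0^t\!\int z\,\tilde N(ds,dz). \tag{2.1}$$

Here $b\in\mathbb R^n$, and $\sigma$ is an $n\times n$ matrix, possibly zero.

A portfolio is a predictable $R$-integrable process $\phi$ with values in a cone $K$. It gives the amounts held in the assets. We require the wealth $V(t)=V(0)+\int_0^t\phi\cdot dR$ to be nonnegative. We call $\mathcal M=(b,\sigma,\nu,K)$ a *market* if

(a) $\int|z|^2\nu(dz)<\infty$;

(b) $K$ is a polyhedral convex cone with nonempty interior, and for some $L$ we have $h\cdot z\ge -L|h|$ for all $h\in K$ and $\nu$-a.a. $z$;

(c) $b\cdot h>0$ for some $h\in K$.

Condition (b) says that small positions in $K$ cannot cause bankruptcy. Without (c), the bond alone would be optimal. With $\sup\emptyset=-\infty$, put

$$g_+=\sup\Big\{b\cdot h-\int(h\cdot z)^+\nu(dz):\ h\in K,\ |h|=1\Big\},$$

$$g_-=\sup\{b\cdot h:\ h\in K,\ |h|=1,\ h\cdot z\ge0\ \ \nu\text{-a.e.}\}.$$

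**Definition 2.1** A market is *regular* if either $g_+<0$ and $g_-<0$, or $\sigma$ is invertible and $g_+\ne0$, $g_-\neq0$.

**Remark 2.2** Take one stock with $b>0$ and jumps $z>-1$, as in [19]. Let $K=[0,\infty)$, or $K=\mathbb R$ if the jumps are bounded. If $\sigma\ne0$, regularity means $b\ne\int z^+\nu(dz)$. If $\sigma=0$, it means that downward jumps occur and $b<\int z^+\nu(dz)\le\infty$. In particular, pure jump stocks that jump in one direction only are not covered.

In this paper a *risk measure* is a convex, decreasing, law invariant map $\rho:L^\infty[0,1]\to\mathbb R$ with $\rho(X+m)=\rho(X)-m$. We apply it to random variables on any space through their laws. For unbounded $X\ge0$ we put $\rho(X)=\lim_k\rho(X\wedge k)$. The divergence penalties used in [19] give such risk measures. The minimal risk is

$$\Phi_T(\rho)=\inf\{\rho(V(T)):\ V(0)=1\}\in[-\infty,\infty).$$

Objects that belong to a second market $\bar{\mathcal M}$ carry a bar.

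**Problem 2.3** Write $\mathcal M_T\succeq\bar{\mathcal M}_{\bar T}$ if $\Phi_T(\rho)\le\bar\Phi_{\bar T}(\rho)$ for every risk measure $\rho$. Decide from the coefficients of the two markets when this holds for long horizons.

We next describe the pricing measures. A *kernel* is a pair $\theta=(\beta,Y)$, where $\beta\in\mathbb R^n$ and $Y(z)>0$ satisfies

$$\int(\sqrt Y-1)^2d\nu<\infty,\qquad \int|Y-1||z|\,d\nu<\infty .$$

It is *simple* if $\log Y$ is bounded. Let $K^\circ$ be the polar cone of $K$, and define

$$d(\theta)=b+\sigma\beta+\int(Y-1)z\,d\nu,\qquad e(\theta)=\operatorname{dist}(d(\theta),K^\circ)=\sup_{h\in K,\,|h|\le1}h\cdot d(\theta).$$

Let $\Theta$ be the convex set of kernels with $e(\theta)=0$. In a regular market it contains simple kernels (Lemma 3.1).

Let $\mathcal Q_T$ be the set of measures $Q\sim P$ on $\mathcal F_T$ under which all wealth processes are supermartingales, and let $\mathcal Z_T$ be the set of their densities. This set is convex and contains its strictly positive $L^1$-limits. We use two standard facts.

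First, by martingale representation and the Girsanov theorem [13, Chapter III], the density process of each $Q\in\mathcal Q_T$ satisfies

$$dZ(t)=Z(t^-)\Big[\beta_t\cdot dB(t)+\int(Y_t(z)-1)\tilde N(dt,dz)\Big],\qquad Z(0)=1, \tag{2.2}$$

with predictable $\theta_t\in\Theta$. Conversely, such a process defines an element of $\mathcal Q_T$ if $|\beta_t|^2+\int(\sqrt{Y_t}-1)^2d\nu$ is bounded (see [18] for the martingale property). We then say that $Q$ has *bounded activity*.

Second, the superhedging theorem of [9] says that an $\mathcal F_T$-measurable $f\ge0$ is dominated by a terminal wealth with $V(0)=x$ if and only if

$$f\in\mathcal X_T(x):=\{f\ge0:\ E[Zf]\le x\ \text{ for all }Z\in\mathcal Z_T\}. \tag{2.3}$$

Its closedness hypothesis holds for polyhedral cones [6].

Write $f\ge_2\bar f$ if $E[f\wedge k]\ge E[\bar f\wedge k]$ for all $k$. This is second order stochastic dominance. Write $\le_{cx}$ for the convex order. Let $\mathcal V$ be the set of finite sums $v(z)=\sum c_i(y_i-z)^+$ with $c_i,y_i>0$. The following proposition combines the usual duality argument [16] with Blackwell's comparison of experiments [2].

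**Proposition 2.4** *For regular markets the following are equivalent.*

(i) $\mathcal M_T\succeq\bar{\mathcal M}_{\bar T}$.

(ii) *For each $\bar f\in\bar{\mathcal X}_{\bar T}(1)$ there is $f\in\mathcal X_T(1)$ with $f\ge_2\bar f$.*

(iii) *For each $Z\in\mathcal Z_T$ there is $\bar Z\in\bar{\mathcal Z}_{\bar T}$ with $\bar Z\le_{cx}Z$.*

(iv) $\inf_{\bar Z}E[v(\bar Z)]\le\inf_ZE[v(Z)]$ *for each $v\in\mathcal V$.*

*Proof.* Let $\mathcal U$ be the set of finite sums $u(x)=\sum c_i(x\wedge k_i)$ with $c_i,k_i>0$. Consider the statement

$$\sup_{\mathcal X_T(1)}E[u(f)]\ \ge\ \sup_{\bar{\mathcal X}_{\bar T}(1)}E[u(\bar f)]\qquad\text{for all }u\in\mathcal U. \tag{2.4}$$

Risk measures are monotone for $\ge_2$ ([15] and [10, Section 4.5]), so (ii) implies (i). Applying (i) to $\rho(X)=\inf\{m:E[u(X+m)]\ge E[u(\bar f)]\}$ gives (2.4).

Assume (2.4) and fix $\bar f$. The minimax theorem on a simplex gives $f_m\in\mathcal X_T(1)$ with $E[f_m\wedge k]\ge E[\bar f\wedge k]-1/m$ for the first $m$ positive rationals $k$. By Komlós' lemma, forward convex combinations of the $f_m$ converge a.s. Their limit satisfies (ii).

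The map $u\mapsto v(y)=\sup_{x\ge0}(u(x)-xy)$ takes $\mathcal U$ onto $\mathcal V$. The minimax theorem on the weak\* compact set $0\le f\le\max k_i$ gives

$$\sup_{\mathcal X_T(x)}E[u(f)]=\inf_{y>0}\{\hat v(y)+xy\},\qquad \hat v(y):=\inf_ZE[v(yZ)].$$

The function $\hat v$ is convex, continuous and nonincreasing, so it is recovered from the left side by conjugation. Both $\mathcal U$ and $\mathcal V$ are invariant under dilations. Hence (2.4) is equivalent to (iv).

Clearly (iii) implies (iv). Given (iv) and $Z$, the simplex argument yields $\bar Z_m$ with $\limsup_m E(y-\bar Z_m)^+\le E(y-Z)^+$ for rational $y>0$. All the means equal 1, so the same holds for $(\,\cdot-y)^+$, and the $\bar Z_m$ are uniformly integrable. A weak limit point satisfies $\bar Z\le_{cx}Z$. It is strictly positive, because $P(\bar Z=0)\le y^{-1}E(y-Z)^+\to0$ as $y\downarrow0$. Thus $\bar Z\in\bar{\mathcal Z}_{\bar T}$. ∎

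In a complete market, the law of the pricing density determines which payoff distributions can be bought [7]. For divergences as measures of such investment opportunities, see [4]. The large sample Blackwell order is treated in [20], and for experiments with finitely many hypotheses in [8]. There each hypothesis is one product measure. Hypotheses that an adversary chooses adaptively occur in [3], where error exponents of tests are found. Error exponents do not give the exact order (iii).

A family of measures can be replaced by one member when it has a least favourable element in the sense of [12]. For markets this is a special property [17]. For Lévy models, the minimization of a single power or entropy divergence is studied in [11], [14] and [21]. Other methods for risk minimization with jumps are surveyed in [22]. We know of no earlier solution of Problem 2.3 for two incomplete markets.

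## 3 The profile of a market

For $q\in\mathbb R$, let $f_q$ be determined by $f_q(1)=f_q'(1)=0$ and $f_q''(y)=y^{q-2}$. Thus $q(q-1)f_q(y)=y^q-1-q(y-1)$. Put

$$I(q,\theta)=\tfrac12|\beta|^2+\int f_q(Y)\,d\nu,\qquad I(q)=\inf_{\theta\in\Theta}I(q,\theta). \tag{3.1}$$

We call $I$ the *profile* of the market. We also write $H(q,\theta)=q(q-1)I(q,\theta)$ and $H(q)=q(q-1)I(q)$.

For a constant simple kernel $\theta$, the solution $Z^\theta$ of (2.2) has $E[Z^\theta(t)^q]=e^{tH(q,\theta)}$. For every $Q\in\mathcal Q_T$ and $t\le T$,

$$E[Z(t)^q]\le e^{tH(q)}\quad(0\le q\le1),\qquad E[Z(t)^q]\ge e^{tH(q)}\quad(q\notin[0,1]). \tag{3.2}$$

Indeed, by the Itô formula $Z^q$ has drift $Z^qH(q,\theta_t)$. In the first case $Z^qe^{-tH(q)}$ is therefore a supermartingale. In the second case we may assume that the moment is finite. Then $Z^q$ is a submartingale of class (D) on $[0,t]$, and Gronwall's inequality applies.

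We record three elementary facts. The identities

$$qf_q(y)=\frac{y^q-y}{q-1}-(y-1),\qquad (1-q)f_q(y)=y-1-\frac{y^q-1}{q}$$

show that

$$qI(q,\theta)\text{ increases and }(1-q)I(q,\theta)\text{ decreases with }q. \tag{3.3}$$

In particular $I(\frac12,\theta)\le2(1+|q|)I(q,\theta)$, where $f_{1/2}(y)=2(\sqrt y-1)^2$. The formula for $f_q''$ gives

$$I(q',\theta)\le e^{M|q'-q|}I(q,\theta)\qquad\text{if }|\log Y|\le M. \tag{3.4}$$

Finally, suppose that $Y'$ lies between 1 and $Y$, and equals $Y$ outside a set $G$. Then

$$e(\beta,Y')\le e(\beta,Y)+C(\sqrt u+u),\qquad u=\int_G(\sqrt Y-1)^2d\nu. \tag{3.5}$$

To see this, estimate $\int_G(Y'-Y)\,h\cdot z\,d\nu$ by Cauchy-Schwarz where $Y\le2$, and by (b) where $Y>2$.

**Lemma 3.1** *Let the market be regular.*

(i) *The profile is positive, bounded and continuous.*

(ii) *There are $r,C>0$ with the following property. For each $q$ and each kernel $\theta$ with $e(\theta)\le r$, there is $\theta'\in\Theta$, simple if $\theta$ is, such that*
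$$I(q,\theta')\le I(q,\theta)+Ce(\theta)I(q).$$

(iii) *For each $\varepsilon>0$ there are a finite set $\Theta_0\subset\Theta$ of simple kernels, a number $q_1>0$ and kernels $\theta_q=(\beta_q,Y_q)\in\Theta_0$ with $I(q,\theta_q)\le(1+\varepsilon)I(q)$ for all $q$. They can be chosen with $Y_q\le1$ for $q\ge q_1$ and $Y_q\ge1$ for $q\le-q_1$.*

*Proof.* (I) *A lower bound.* By (c), $e(0,1)>0$. So (3.5) with $Y'=1$ gives $I(\frac12)>0$. By (3.3), $I(q)\ge c/(1+|q|)$ for some $c>0$.

(II) *Correcting the drift.* Fix a sign. Let $\mathcal Y_\pm$ be the convex set of functions $Y$ such that $\log Y$ is bounded, $Y=1$ outside a set of finite $\nu$-measure, and $\pm(Y-1)\le0$. By the definition of $g_\pm$,

$$g_\pm=\sup_{h\in K,\,|h|=1}\ \inf_{Y\in\mathcal Y_\pm}h\cdot d(0,Y). \tag{3.6}$$

Suppose $g_\pm<0$. By separation, 0 is an interior point of the convex set $\{d(0,Y):Y\in\mathcal Y_\pm\}-K^\circ$. Hence, for some $r>0$, each vector $x$ with $|x|\le r$ admits a kernel $\theta^\circ$ with $d(\theta^\circ)+x\in K^\circ$. We can take $\theta^\circ$ in the convex hull of a fixed finite set of kernels $(0,Y)$ with $Y\in\mathcal Y_\pm$. Then

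$$I(q,\theta^\circ)\le C/(1+|q|)\qquad\text{for }\pm(q-\tfrac12)\ge0 .$$

If $g_\pm>0$, take instead $\theta^\circ=(-\sigma^{-1}(b+x),1)$, for which $I(q,\theta^\circ)\le C$. The case $x=0$ shows that $I$ is bounded.

If $e(\theta)=tr$ with $0<t\le1$, a suitable choice of $x$ gives

$$(1-t)\theta+t\theta^\circ\in\Theta. \tag{3.7}$$

(III) *Large $|q|$.* Let $q=\pm s$ with $s\to\infty$. Choose $(\beta,Y)\in\Theta$, depending on $q$, with $I(q,(\beta,Y))\le(1+1/s)I(q)$. Write $Y-1=u+v$, where $v=(Y-1)1_{\{\pm(Y-1)>0\}}$.

Where $\pm(y-1)>0$ we have $f_q''(y)\ge1+(s-2)|y-1|$. So $\int(v^2+s|v|^3)\,d\nu$ stays bounded. Cauchy-Schwarz near $z=0$ and Hölder's inequality elsewhere give $\int|v||z|\,d\nu\to0$. Thus removing $v$ changes the drift $d$ by $o(1)$.

Suppose $g_\pm>0$. Put
$$j=\inf\{\tfrac12|\beta'|^2:\ (\beta',Y')\in\Theta,\ Y'\in\mathcal Y_\pm\}.$$
By (3.6), $j>0$. Remove $v$, truncate $1+u$ to an element of $\mathcal Y_\pm$ with almost the same drift, and correct $\beta$ by $o(1)$. This gives $j\le\liminf I(q)$. On the other hand, $I(q,(\beta',Y'))\to\frac12|\beta'|^2$ for $Y'\in\mathcal Y_\pm$.

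Suppose $g_\pm<0$. Put
$$j=\inf\Big\{\int|Y'-1|\,d\nu:\ (0,Y')\in\Theta,\ Y'\in\mathcal Y_\pm\Big\}.$$
For these kernels $sI(q,(0,Y'))\to\int|Y'-1|\,d\nu$, so $j>0$ by (I). By (II), $I(q)=O(1/s)$, so $\beta\to0$. For fixed $M>1$ and large $s$,

$$f_q(1+u)\ge c_Mu^2\ \text{ if }s|u|<M,\qquad (s+1)f_q(1+u)\ge(1-1/M)|u|\ \text{ if }s|u|\ge M.$$

By the first inequality, removing $\beta$, $v$ and $u1_{\{s|u|<M\}}$ changes the drift by $o(1)$. Truncate what remains to an element of $\mathcal Y_\pm$ and apply (3.7). The second inequality gives $(1-1/M)j\le\liminf sI(q)$, and $M$ is arbitrary.

In both cases, one kernel with $Y'\in\mathcal Y_\pm$ is optimal up to a factor $1+\varepsilon$ for all large $\pm q$. Together with (I), we also get $I(q,\theta^\circ)\le CI(q)$ for $\pm(q-\frac12)\ge0$. Now (3.7) and convexity prove (ii).

(IV) *Bounded $q$.* Truncating $\log Y$ does not increase $I(q,\theta)$. By dominated convergence and (ii), $I(q)$ is therefore the infimum over simple kernels in $\Theta$. So $I$ is upper semicontinuous.

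Let $q_k\to q$, and let $\theta_k\in\Theta$ be asymptotically optimal for $q_k$. Replace $Y_k$ by $Y_k\vee M^{-1}$. This changes the drift by $O(1/M)$, because $\nu(Y_k<\frac12)$ is bounded. If $q\ge1$, also truncate $Y_k$ from above at $M$. In this case

$$\limsup_k\int_{\{Y_k>M\}}Y_k\,d\nu\le CM/f_q(M)\to0\qquad(M\to\infty),$$

so (3.5) controls the change in $e$. On the range of the modified functions, $f_{q_k}/f_q\to1$ uniformly. For $q<1$ this uses that $f_q(y)/y\to1/(1-q)$ as $y\to\infty$, locally uniformly in $q$.

Apply (ii), and let $k\to\infty$ and then $M\to\infty$. We get $I(q)\le\liminf I(q_k)$, which completes (i). Statement (iii) follows from (III), continuity and a finite covering of $[-q_1,q_1]$. ∎

The profile can also be computed from the trader's side. Define

$$U_q(x)=\inf_{y>0}\{f_q(y)+xy\}.$$

This is the utility with $U_q(0)=0$, $U_q'(0)=1$ and risk tolerance $1+(1-q)x$ where that is positive. So the $U_q$ form the HARA family. For example,

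$$U_0(x)=\log(1+x),\qquad U_1(x)=1-e^{-x},\qquad U_2(x)=\tfrac12-\tfrac12((1-x)^+)^2.$$

**Proposition 3.2** *In a regular market,*

$$I(q)=\max_{h\in K}\Big\{b\cdot h-\tfrac12|\sigma^Th|^2-\int\big(h\cdot z-U_q(h\cdot z)\big)\nu(dz)\Big\}. \tag{3.8}$$

*Proof.* By pointwise minimization, the expression in braces is the infimum of $I(q,\theta)+h\cdot d(\theta)$ over all kernels. For $h\in K$ this is at most $I(q)$.

The convex function $x\mapsto\inf\{I(q,\theta):d(\theta)+x\in K^\circ\}$ is finite near 0, by part (II) above. Let $h$ be a subgradient at 0. Then $I(q,\theta)\ge I(q)+h\cdot(c-d(\theta))$ for all kernels $\theta$ and all $c\in K^\circ$. It follows that $h\in K$ and that $h$ attains the value $I(q)$. ∎

## 4 A comparison theorem for Lévy markets

Our main result is the following.

**Theorem 4.1 (Comparison of minimal risks)** *Let $\mathcal M$ and $\bar{\mathcal M}$ be regular markets, and put*

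$$\lambda^*=\inf_{q\in\mathbb R}\frac{I(q)}{\bar I(q)} .$$

(i) *If $0<\lambda<\lambda^*$, there is $T_0$ such that $\mathcal M_T\succeq\bar{\mathcal M}_{\lambda T}$ for all $T\ge T_0$.*

(ii) *If $\lambda>\lambda^*$, then $\mathcal M_T\succeq\bar{\mathcal M}_{\lambda T}$ holds for no $T>0$.*

By Proposition 2.4, part (i) says that every terminal wealth in the second market is dominated in the second order by one in the first market with the same initial capital.

The main step is a lemma which compares one tail of the pricing densities. For the lemma we assume

$$\bar I\le(1-6\varepsilon)I\qquad\text{for some }0<\varepsilon<1/6. \tag{4.1}$$

Apply Lemma 3.1(iii) to $\bar{\mathcal M}$. We get a finite set $\Theta_0\subset\bar\Theta$, on which $|\log Y|\le M_0$, with

$$\bar I(q,\theta_q)\le(1-5\varepsilon)I(q)\qquad\text{for all }q. \tag{4.2}$$

We treat the two tails together, using the following notation in either market.

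| sign | $X$ | $P^*$ | $\Delta(z)$ | $\mu$ | $q(s)$ | $\kappa$ |
|---|---|---|---|---|---|---|
| $+$ | $\log Z$ | $Q$ | $\log Y$ | $Y\nu$ | $1+s$ | $\kappa_+=I(1)$ |
| $-$ | $-\log Z$ | $P$ | $-\log Y$ | $\nu$ | $-s$ | $\kappa_-=I(0)$ |

The number $\kappa$ always refers to $\mathcal M$. Under $P^*$, and while the kernel is $\theta$, the generator of $X$ is

$$A^\theta\varphi(x)=\tfrac12|\beta|^2(\varphi''+\varphi')(x)+\int\big\{\varphi(x+\Delta)-\varphi(x)-\varphi'(x)(1-e^{-\Delta})\big\}d\mu. \tag{4.3}$$

For both signs,

$$A^\theta e^{sx}=s(s+1)I(q(s),\theta)\,e^{sx},\qquad (\sqrt Y-1)^2d\nu=(1-e^{-\Delta/2})^2d\mu. \tag{4.4}$$

In particular $|A^\theta\varphi|\le C\|\varphi\|_{C_b^2}I(\frac12,\theta)$. So under bounded activity, increments of $X$ over short intervals are uniformly small in conditional probability.

Let $S\ge T$, and let $Q\in\mathcal Q_S$ have bounded activity. Let $F\ge0$ be bounded, Lipschitz, nondecreasing and zero on $(-\infty,a]$. For $0\le t\le T$, define the deterministic function

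$$w(t,\zeta)=\operatorname*{ess\,inf}_\omega\ E^*\big[F(\zeta+X_S-X_{S-t})\,\big|\,\mathcal F_{S-t}\big].$$

It is nondecreasing and Lipschitz in $\zeta$. The conditional expectation dominates $w(t,\zeta)$ also when $\zeta$ is $\mathcal F_{S-t}$-measurable. By the tower property,

$$w(t,\zeta)\ge\operatorname*{ess\,inf}_\omega E^*\big[w(t-\delta,\zeta+X_{S-t+\delta}-X_{S-t})\,\big|\,\mathcal F_{S-t}\big]. \tag{4.5}$$

In the second market, let $X^\theta$ be the process $X$ for a constant kernel $\theta\in\Theta_0$. Under its own measure $P^*$, it is a Lévy process with jumps bounded by $M_0$. On the grid in $[0,T]$ of mesh $\delta=T/k$, define

$$\bar w(0,\xi)=F(\xi),\qquad \bar w(t,\xi)=\min_{\theta\in\Theta_0}E^*[\bar w(t-\delta,\xi+X^\theta_\delta)]. \tag{4.6}$$

This is the value function of a control problem, and the minimizers form an optimal Markov control.

**Lemma 4.2** *Assume (4.1). There are $s_0,C>0$, independent of $S,T,Q,F$ and $a$, with the following property. For each $\eta>0$ and all sufficiently small $\delta$,*

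$$\bar w(t,\xi)\le C\,e^{s_0[\xi-a+(1-2\varepsilon)\kappa t]}\,\big(w(t,\xi+1)+\eta\big) \tag{4.7}$$

*at all grid times $t$ and all $\xi\in\mathbb R$.*

We use the method of doubling variables, which goes back, for monotone schemes, to Crandall and Lions [5]. See also [1]. The penalty function has to work for arbitrarily steep $F$, so we take one with a pole.

*Proof.* Let $p\ge4$ be an integer and $x_1\ge2$. Choose a bounded nondecreasing $\Psi\in C_b^3(\mathbb R)$ with $\Psi(u)=(u^+)^p$ for $u\le2$ and $\Psi''+\Psi'\ge0$. For example, take $\Psi'=p(u^+)^{p-1}e^{-l(u)}$, where $l$ is smooth, $0\le l'\le1$, $l=0$ on $(-\infty,2]$ and $l'=1$ on $[3,\infty)$.

Put $\psi(x)=\Psi(x/x_1)$. Then $\psi''+\psi'\ge0$, so $y\mapsto\psi(x-\log y)$ is convex. Hence

$$A^\theta\psi\ge0\qquad\text{for every kernel }\theta. \tag{4.8}$$

Write $D(s)=(s+1)I(q(s))$, so that $D(0)=\kappa$. We will use that, as $p\to\infty$,

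$$\frac{((1+t/p)^+)^p-1-t}{e^t-1-t}\to1,\qquad \frac{(1-t/p)^{-p}-1-t}{e^t-1-t}\to1, \tag{4.9}$$

uniformly on each half-line $t\le M$.

(I) *The first market.* We claim that for all large $p$ and all $x_1\ge2$,

$$A^\theta\psi(x)\ge(1-2\varepsilon)\,sD(s)\,\psi(x)\qquad\text{for }\theta\in\Theta,\quad 0<x\le x_1,\quad s=p/x. \tag{4.10}$$

Fix a large $M$ and take $p\ge2M$. The jump integrands of $A^\theta\psi/\psi$ and of $e^{-sx}A^\theta e^{sx}$ are

$$J(\Delta)=\frac{\psi(x+\Delta)}{\psi(x)}-1-s(1-e^{-\Delta}),\qquad J_0(\Delta)=e^{s\Delta}-1-s(1-e^{-\Delta}).$$

Put $P_p(t)=((1+t/p)^+)^p-1-t$. For $\Delta\le x_1$,

$$J(\Delta)=P_p(s\Delta)+s(\Delta-1+e^{-\Delta}).$$

Note that $sx_1\ge p\ge2M$. By (4.9), for large $p$ we have $J\ge(1-\varepsilon)J_0$ on $\{s\Delta\le M\}$. The function $J$ increases on $[0,x_1]$. For $\Delta>x_1$,

$$J(\Delta)\ge P_p(sx_1)+s(x_1-1)\ge P_p(M)+M\ge J(M/s).$$

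Therefore

$$J(\Delta)\ge(1-\varepsilon)J_0(\Delta\wedge(M/s))\qquad\text{for all }\Delta. \tag{4.11}$$

On $G=\{s\Delta>M\}$, put $t=s(\Delta\wedge x_1)\ge M$. Since $P_p(t)\ge t^3/27$, we also have there

$$J(\Delta)\ge\frac M{54}\,s(s+1)(\Delta\wedge1)^2. \tag{4.12}$$

We may assume $A^\theta\psi(x)\le sD(s)\psi(x)$, since otherwise (4.10) holds. As $I$ is bounded, (4.4) and (4.12) give $\int_G(\sqrt Y-1)^2d\nu\le C/M$.

Let $\theta'$ be the kernel obtained by replacing $\Delta$ with $\Delta\wedge(M/s)$. By (3.5), $e(\theta')\le CM^{-1/2}$. So if $M$ is large, independently of $s$ and $\theta$, Lemma 3.1(ii) gives

$$I(q(s),\theta')\ge(1-\varepsilon)I(q(s)).$$

The measure $\mu$ of $\theta'$ is at most that of $\theta$. The Brownian term of $A^\theta\psi/\psi$ is $\frac12|\beta|^2(s^2(1-1/p)+s)$. So for $p\ge1/\varepsilon$, (4.11) gives

$$A^\theta\psi(x)/\psi(x)\ge(1-\varepsilon)s(s+1)I(q(s),\theta').$$

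This proves (4.10).

For $x>0$ and $s=p/x$, put

$$\Lambda(x)=(1-2\varepsilon)\,sD(s)\,\min\{1,(2-2x/x_1)^+\}.$$

The function $\Lambda\psi$, extended by 0 to $x\le0$, is continuous with compact support. By (4.8) and (4.10), $A^\theta\psi\ge\Lambda\psi$ everywhere. The Dynkin formula and bounded activity give

$$E^*[\psi(x+X_{u+\delta}-X_u)\mid\mathcal F_u]\ge\psi(x)(1+\delta\Lambda(x))-o(\delta), \tag{4.13}$$

uniformly in $x>0$, $u$ and $\omega$.

(II) *The second market.* For $s\ge0$, take $\theta=\theta_{q(s)}$ and write $h(u)=u(u+1)\bar I(q(u),\theta)$. By (3.4) and (4.2), for small $s_0\in(0,1)$ and all $s\ge0$,

$$h(s+s_0)\le(1-4\varepsilon)(s+s_0)D(s)\le(1-3\varepsilon)\big(sD(s)+s_0\kappa\big). \tag{4.14}$$

For the last inequality, either $s_0\le\varepsilon s$, or $s$ is so small that $D(s)\le(1+\varepsilon)\kappa$. Fix such an $s_0$, and put

$$\gamma=(1-2\varepsilon)s_0\kappa,\qquad \gamma_0=\varepsilon s_0\kappa/2,\qquad G_x(\Delta)=e^{s_0\Delta}\frac{\psi(x)}{\psi(x-\Delta)}.$$

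We claim that if first $p$ and then $x_1$ are chosen large, then for each $x>0$ there is $\theta\in\Theta_0$ with

$$A^\theta G_x(0)\le\Lambda(x)+\gamma-\gamma_0. \tag{4.15}$$

Let $x\le x_1/2$, $s=p/x$ and $\theta=\theta_{q(s)}$. If $s\ge q_1$, all jumps satisfy $\Delta\le0$. So in every case $s\Delta\le q_1M_0$. For $p>q_1M_0$ and $x_1\ge4M_0$, we have

$$G_x(\Delta)=e^{s_0\Delta}(1-s\Delta/p)^{-p}$$

at these jumps and near 0. This function and $e^{(s+s_0)\Delta}$ have the same value and first derivative at 0. Their second derivatives there differ by $s^2/p$. By (4.9), for large $p$ they differ at the jumps by at most $\varepsilon J_0(\Delta)$. Hence

$$A^\theta G_x(0)\le h(s+s_0)+\varepsilon h(s).$$

Since $h(s)\le sD(s)$, (4.14) gives (4.15).

For $x>x_1/2$, take $\theta=\theta_{q(0)}$. With $p$ fixed and $x_1\to\infty$, we have $G_x\to e^{s_0\Delta}$ in $C^2[-M_0,M_0]$, uniformly in such $x$. So (4.14) with $s=0$ gives (4.15). We now fix $p$ and $x_1$.

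(III) *Doubling the variables.* Put

$$g(t,\xi)=e^{-s_0(\xi-a)-\gamma t}\,\bar w(t,\xi),\qquad w_\eta=w+\eta.$$

Then $g(0,\cdot)\le F$. Using $\theta_{q(0)}$ at every step in (4.6) shows that $g\le\|F\|_\infty$. For $\alpha>0$, let

$$\Xi=\sup\frac{g(t,\xi)\,\psi(\zeta-\xi)\,e^{-(t-t')^2/\alpha}}{w_\eta(t',\zeta)}<\infty,$$

where the supremum is over grid times $t,t'$ and real $\xi,\zeta$. We show that $\Xi\le\|\psi\|_\infty$ if first $\alpha$ and then $\delta$ are small. Taking $t'=t$ and $\zeta=\xi+1$ then gives (4.7), with $C=\|\psi\|_\infty/\psi(1)$.

Suppose $\Xi>\|\psi\|_\infty$. Choose a point where the quotient exceeds both $\|\psi\|_\infty$ and $(1-\delta^2)\Xi$. Put $x=\zeta-\xi$, $\tau=t-t'$ and $k_0=\|F\|_\infty/(\eta\|\psi\|_\infty)$. Then

$$\psi(x)>1/k_0,\qquad e^{\tau^2/\alpha}\le\|F\|_\infty/\eta.$$

In particular, $x$ is positive and bounded away from 0.

If $t=0$ or $t'=0$, both times are $O(\sqrt\alpha)$. For small $\alpha$, independently of $\delta$, we then have

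$$g(t,\xi)\le E^*\big[e^{s_0X^\theta_t}F(\xi+X^\theta_t)\big]\le F(\xi)+\eta/2\le F(\zeta)+\eta/2\le w_\eta(t',\zeta),$$

with any fixed $\theta\in\Theta_0$. This contradicts the choice of the point. Fix such an $\alpha$. Then $t,t'\ge\delta$.

Choose $\chi\in C_b^3(\mathbb R)$ with $\min(1/\psi,k_0)\le\chi\le1/\psi$. It equals $1/\psi$ near $x$. The definition of $\Xi$ and the bound $g\le\|F\|_\infty$ give, for all $\Delta$,

$$g(t-\delta,\xi+\Delta)\le\Xi\,w_\eta(t',\zeta)\,e^{(\tau-\delta)^2/\alpha}\,\chi(x-\Delta).$$

By (4.6), (4.15) and the Dynkin formula,

$$g(t,\xi)\psi(x)\le\Xi\,w_\eta(t',\zeta)\,e^{(\tau-\delta)^2/\alpha}\big(1+\delta(\Lambda(x)-\gamma_0)+o(\delta)\big).$$

Since the point is nearly maximal, this implies

$$2\tau/\alpha\le\Lambda(x)-\gamma_0+o(1). \tag{4.16}$$

The definition of $\Xi$ also gives

$$w_\eta(t'-\delta,\zeta+\Delta)\ge\Xi^{-1}g(t,\xi)\,e^{-(\tau+\delta)^2/\alpha}\,\psi(x+\Delta).$$

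By (4.5), (4.13) and near maximality,

$$2\tau/\alpha\ge\Lambda(x)-o(1). \tag{4.17}$$

The errors tend to 0 with $\delta$, uniformly over the possible points. So (4.16) and (4.17) contradict each other for small $\delta$. ∎

*Proof of Theorem 4.1.* (I) *Necessity.* Suppose $\mathcal M_T\succeq\bar{\mathcal M}_{\lambda T}$, and let $\theta\in\Theta$ be simple. Proposition 2.4 gives $\bar Z\le_{cx}Z^\theta(T)$. Compare $q$-th moments and use (3.2). For $q\ne0,1$ this gives $\lambda\bar I(q)\le I(q,\theta)$. By Lemma 3.1, $\lambda\bar I\le I$ everywhere. This proves (ii).

(II) *Reduction.* We will show that (4.1) implies, for some constant $t_0$,

$$\mathcal M_{T+t_0}\succeq\bar{\mathcal M}_T\qquad\text{for all large }T. \tag{4.18}$$

This gives (i). Indeed, choose $\lambda<\lambda'<\lambda^*$ and run $\bar{\mathcal M}$ at speed $\lambda'$. Its profile becomes $\lambda'\bar I$, so (4.1) holds. Also $\lambda'(T-t_0)\ge\lambda T$ for large $T$, and a longer horizon never increases the minimal risk.

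Put $S=T+t_0$, and fix $Z\in\mathcal Z_S$ and $v\in\mathcal V$. By Proposition 2.4, it suffices to prove

$$\inf_{\bar Z\in\bar{\mathcal Z}_T}E[v(\bar Z)]\le E[v(Z)]. \tag{4.19}$$

All constants below, and the lower bound on $T$, will be independent of $Z$ and $v$.

We may assume that $Z$ has bounded activity. To see this, replace $\theta_t$ by a fixed simple kernel in $\Theta$ whenever $I(\frac12,\theta_t)>m$. As $m\to\infty$, the new densities converge to $Z$ in probability, hence in $L^1$, and $v$ is Lipschitz.

Put $a_\pm=(1-\varepsilon)\kappa_\pm T$. Sort the terms of $v$ according to the size of $y_i$. Up to an affine function, which plays no role in (4.19),

$$v(z)=zF_+(\log z)+F_-(-\log z)-\sum_{-a_-\le\log y_i\le a_+}c_i\,(z\wedge y_i), \tag{4.20}$$

where

$$F_+(x)=\sum_{\log y_i>a_+}c_i(1-y_ie^{-x})^+,\qquad F_-(x)=\sum_{\log y_i<-a_-}c_i(y_i-e^{-x})^+ .$$

Lemma 4.2 applies to $F_\pm$ with $a=a_\pm$. We must find one density $\bar Z$ that handles all three parts of (4.20).

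(III) *Kernels for the middle part.* Let $\mathcal J=[-(1-\varepsilon)\kappa_-,(1-\varepsilon)\kappa_+]$, and define

$$m(\ell)=\min_{0\le q\le1}\{(1-q)\ell+H(q)\},\qquad m_*(\ell)=\min_{0\le q\le1}\{(1-q)\ell+(1-5\varepsilon)H(q)\}.$$

Since $z\wedge y\le z^qy^{1-q}$, (3.2) gives

$$E[Z\wedge e^{\ell T}]\le e^{Tm(\ell)}. \tag{4.21}$$

Looking at $q$ near 0 and near 1, we see that $m(\ell)<\min(\ell,0)$ on $\mathcal J$. Also $H<0$ on $(0,1)$. Hence $m_*>m$ on $\mathcal J$, whether the minimum defining $m_*$ is attained in the interior or at an endpoint. Choose $\varrho>0$ with $m_*-m\ge2\varrho$ on $\mathcal J$.

The function $m_*$ is nondecreasing and 1-Lipschitz. Put $\ell_1=(1-5\varepsilon)\kappa_+$. By (3.3), $qI(q)\le\kappa_+$ on $[0,1]$. Therefore

$$m_*(\ell)=0\ \text{ for }\ell\ge\ell_1,\qquad \ell-m_*(\ell)\le\ell_1\ \text{ for }\ell\le\ell_1. \tag{4.22}$$

Take a finite grid $\mathcal L$ of mesh at most $\varrho$ in $\mathcal J\cap(-\infty,\ell_1]$, containing both endpoints. For $q\in[0,1]$, the function $\bar H(q,\theta)$ is convex in $q$ and concave in $\theta$. By (4.2) and the minimax theorem, for each $\ell\in\mathcal L$ there is $\theta^\ell$ in the convex hull of $\Theta_0$ with

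$$\min_{0\le q\le1}\{(1-q)\ell+\bar H(q,\theta^\ell)\}\ge m_*(\ell).$$

Let $q$ attain this minimum. Put

$$u_\ell=\partial_q\bar H(q,\theta^\ell),\qquad r_\ell=qu_\ell-\bar H(q,\theta^\ell).$$

The first order conditions, including those at $q=0$ and $q=1$, give $\min(u_\ell,\ell)-r_\ell=(1-q)\ell+\bar H(q,\theta^\ell)$. With (4.22), we get

$$\min(u_\ell,\ell)-r_\ell\ge m_*(\ell),\qquad r_\ell\le\ell_1. \tag{4.23}$$

Let $P_\ell$ have density process $W_\ell(t)=Z^{\theta^\ell}(t)^qe^{-t\bar H(q,\theta^\ell)}$. Under $P_\ell$, the processes $\log Z^{\theta^\ell}$ and $\log W_\ell$ are Lévy processes with mean rates $u_\ell$ and $r_\ell$. Define the barrier

$$\Gamma(t)=(1-2\varepsilon)\kappa_+t+c_0 .$$

Its slope exceeds every $r_\ell$. By the strong law of large numbers, we can choose $c_0\ge1$ so that, for all $T$ and $\ell\in\mathcal L$,

$$P_\ell\big(\log(8W_\ell(t))\le\Gamma(t)\text{ for all }t\le T\big)\ge7/8. \tag{4.24}$$

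(IV) *Construction of $\bar Z$.* Put $k_1=|\mathcal L|+1$. Starting from $\bar Z(0)=1$, we alternate between low and high periods, beginning with a low one. Switches occur only at grid times before $T$.

In a *low period* starting at time $\tau$, set

$$\bar Z(t)=\frac{\bar Z(\tau)}{k_1}\Big(Z'(t)+\sum_{\ell\in\mathcal L}\frac{Z^{\theta^\ell}(t)}{Z^{\theta^\ell}(\tau)}\Big).$$

Here $Z'$, with $Z'(\tau)=1$, is the density process on $[\tau,T]$ of the optimal Markov control in (4.6) for $F_-$, started from the state $-\log(\bar Z(\tau)/k_1)$. The period ends at the first grid time at which $\log\bar Z>\Gamma$.

In a *high period*, we use the optimal Markov control in (4.6) for $F_+$, with state $\log\bar Z$. The period ends at the first grid time at which $\log\bar Z<\Gamma-1$.

The kernel of $\bar Z$ is predictable and lies in the convex hull of $\Theta_0$. So $\bar Z$ defines a measure $\bar Q\in\bar{\mathcal Q}_T$. Under both $P$ and $\bar Q$, the process $\log\bar Z$ has bounded drift and variance rates, and its jumps are bounded by $M_0$. This has two consequences under either measure.

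First, the expected number of periods is at most $CT^2$ for $T\ge1$, uniformly in $\delta$. Indeed, $\log\bar Z-\Gamma$ changes by at least 1 in each completed period. The sum of the squares of these changes has expectation at most $C(T+T^2)$.

Second, let $M_1=2M_0+2$, and let $O$ be the event that $\log\bar Z$ changes by more than $M_1$ in some grid step. Such a change needs two successive displacements of size at least 1 within the step. Each has conditional probability $O(\delta)$. So the probability of $O$ is $O(T\delta)$.

(V) *The two tails.* Put $c_1=c_0+M_1+\log k_1$. For either sign, (3.2) and the continuity of $I$ give, for a small fixed $s>0$,

$$E^*[e^{-sX_t}]\le e^{-s(1-\varepsilon)\kappa t}$$

in the first market. We can therefore fix $t_0$ so that

$$P^*\big(X_{t_0+t}\ge(1-\varepsilon)\kappa t+c_1+1\big)\ge\tfrac12\qquad(0\le t\le T).$$

Suppose $\xi\le(1-2\varepsilon)\kappa t+c_1$. Conditioning at time $t_0+t$ gives $w(T-t,\xi+1)\le2E^*[F(X_S)]$. By Lemma 4.2, at grid times,

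$$\bar w(T-t,\xi)\le Ce^{-s_0\varepsilon\kappa T}\big(E^*[F(X_S)]+\eta\big). \tag{4.25}$$

Take $T$ so large that $a_+>\Gamma(T)+M_1$ and $a_->M_1$. Outside $O$, the variable $F_+(\log\bar Z(T))$ then vanishes unless the last period is high. Also, outside $O$, each high period starts at a time $\tau$ with $\log\bar Z(\tau)\le\Gamma(\tau)+M_1$.

Condition on $\mathcal F_\tau$ at such a start. Paths on which this period lasts until $T$ contribute at most $\bar w(T-\tau,\log\bar Z(\tau))$ to the $\bar Q$-expectation of $F_+(\log\bar Z(T))$. Sum over the periods and use (4.25). We obtain

$$E_{\bar Q}[F_+(\log\bar Z(T))]\le CT^2e^{-cT}\big(E_Q[F_+(\log Z)]+\eta\big)+\|F_+\|_\infty\bar Q(O), \tag{4.26}$$

with a constant $c>0$.

In the same way, outside $O$, the variable $F_-(-\log\bar Z(T))$ vanishes unless the last period is low, and each low period starts with $-\log(\bar Z(\tau)/k_1)\le c_1$. If that period lasts until $T$, then $\bar Z(T)\ge\bar Z(\tau)Z'(T)/k_1$. Since $F_-$ is nondecreasing,

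$$E[F_-(-\log\bar Z(T))]\le CT^2e^{-cT}\big(E[F_-(-\log Z)]+\eta\big)+\|F_-\|_\infty P(O). \tag{4.27}$$

(VI) *The middle part.* Let $\ell\in\mathcal L$. The process $\bar Z/W_\ell$ is a positive $P_\ell$-martingale starting at 1. So it stays below 8 with probability at least $7/8$. By (4.24), with $P_\ell$-probability at least $3/4$ the first low period lasts until $T$.

For large $T$, the law of large numbers now gives an event of $P_\ell$-probability at least $1/2$ on which

$$\bar Z(T)\ge k_1^{-1}e^{(u_\ell-\varrho/4)T},\qquad W_\ell(T)\le e^{(r_\ell+\varrho/4)T}.$$

Change the measure back to $P$ and use (4.23). For large $T$,

$$E[\bar Z(T)\wedge e^{\ell T}]\ge e^{T(m_*(\ell)-\varrho)}.$$

For general $\ell\in\mathcal J$, use the largest point of $\mathcal L$ not exceeding $\ell$. By (4.22), the choice of $\varrho$ and (4.21),

$$E[\bar Z(T)\wedge e^{\ell T}]\ge e^{T(m_*(\ell)-2\varrho)}\ge E[Z\wedge e^{\ell T}]. \tag{4.28}$$

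Finally, take $T$ so large that $CT^2e^{-cT}\le1$ in (4.26) and (4.27). Insert (4.26)–(4.28) in (4.20), and let first $\delta\to0$ and then $\eta\to0$. This proves (4.19), and hence the theorem. ∎

**Remark 4.3** We make no claim for $\lambda=\lambda^*$ or for markets that are not regular, and we give no explicit value of $T_0$. Theorem 4.1 is a continuous time result. It does not formally contain the discrete time theorem of [20].

## 5 Examples

**Example 5.1** In the Black-Scholes market with one stock and $b,\sigma>0$, formula (3.8) gives $I\equiv\frac12\varsigma^2$, where $\varsigma=b/\sigma$ is the Sharpe ratio. In general we may therefore regard $\sqrt{2I(q)}$ as the Sharpe ratio seen by a trader with utility $U_q$.

Compare a regular market $\mathcal M$ with this Black-Scholes market at a common horizon. For all large horizons, $\mathcal M$ dominates it if $\varsigma^2<2\inf I$, and is dominated by it if $\varsigma^2>2\sup I$. Neither threshold can be improved.

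**Example 5.2** Consider one stock with $b,\sigma>0$, $K=\mathbb R$ and a nonzero Lévy measure on $(-1,0)$. Let $\Sigma^2=\sigma^2+\int z^2\nu(dz)$ be the variance rate, and put $h=b/\Sigma^2$.

The kernel $(-h\sigma,1-hz)$ belongs to $\Theta$. Since $f_q\le f_2$ on $[1,\infty)$ for $q\le2$, we get

$$I(q)\le\frac{b^2}{2\Sigma^2}\qquad(q\le2).$$

The kernel $(-b/\sigma,1)$ and part (III) of the proof of Lemma 3.1 give

$$\sup_qI(q)=\lim_{q\to\infty}I(q)=\frac{b^2}{2\sigma^2}.$$

A Black-Scholes market with $b/\Sigma<\varsigma<b/\sigma$ thus has the larger profile for all $q\le2$. This range includes all traders with constant relative or absolute risk aversion, and the one with utility $U_2$. Still, that market does not dominate the jump market at any common horizon. The threshold is $\varsigma=b/\sigma$, whatever the size of the downward jumps.

**Example 5.3** The restriction to long horizons is needed. Let $\bar{\mathcal M}$ have one stock, with

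$$K=[0,\infty),\qquad\sigma=0,\qquad\nu=100\,\delta_{0.99}+\delta_{-0.5},\qquad b=\int z^2\nu(dz)=98.26. \tag{5.1}$$

It is regular, since $b<99=\int z^+\nu(dz)$. A Black-Scholes market with a sufficiently large Sharpe ratio dominates it at all large common horizons.

Each kernel in $\bar\Theta$ has $|Y-1|\ge b/\int|z|\,d\nu$ at one of the two atoms. So every density process has a jump of at least this relative size before time $T$, with probability at least $1-e^{-T}$. Doob's inequality then gives

$$E[(\bar Z(T)-1)^4]\ge cT\qquad(T\le1),$$

with $c>0$ independent of $\bar Z$. In a Black-Scholes market the same moment is $O(T^2)$. By Proposition 2.4(iii), dominance fails for small $T$.

## 6 Comparison with complete markets

One might try to prove Theorem 4.1 by replacing each market with an asymptotically equivalent complete one. We now show that this is impossible in general.

By a *complete market* $\mathcal C$ we mean a strictly positive density $Z$ on an atomless probability space, with attainable payoffs $\{f\ge0:E[Zf]\le x\}$. No Lévy structure is assumed. The proof of Proposition 2.4 uses only (2.3) and the convexity and closedness of the set of densities. It therefore also applies when one of the markets is complete in this sense.

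**Theorem 6.1** *Let $\mathcal M$ be a regular market for which $H$ is not convex on $(1,\infty)$. Then there is $\varepsilon>0$ such that, for every $T>0$, no complete market $\mathcal C$ satisfies*

$$\mathcal M_{(1+\varepsilon)T}\succeq\mathcal C\succeq\mathcal M_T. \tag{6.1}$$

*The market (5.1) is of this kind.*

*Proof.* (I) Suppose that (6.1) holds, and let $Z$ be the density of $\mathcal C$. By Proposition 2.4, $Z$ is larger in the convex order than some element of $\mathcal Z_T$. It is also smaller than $Z^\theta((1+\varepsilon)T)$ for each simple $\theta\in\Theta$. By (3.2) and Lemma 3.1,

$$TH(q)\le\log E[Z^q]\le(1+\varepsilon)TH(q)\qquad(q>1).$$

The middle term is convex in $q$. Hence

$$2H(q)\le(1+\varepsilon)\big(H(q-u)+H(q+u)\big)\qquad\text{whenever }q\pm u>1.$$

Since $H$ is continuous and not convex, this fails for small $\varepsilon$, independently of $T$.

(II) Consider (5.1), with atoms $z_1=0.99$, $z_2=-0.5$ and masses $\nu_1=100$, $\nu_2=1$. By Cauchy-Schwarz, $H(2)$ is attained at $\beta=0$, $Y(z)=1-z$. For small $|u|$, put

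$$Y_1(u)=0.01-0.0025u,\qquad Y_2(u)=1.5-0.495u.$$

Since $\sum\nu_iz_iY_i'=0$, these kernels belong to $\Theta$. Let

$$G(u)=\sum_i\nu_i\big\{Y_i(u)^{2+u}-1-(2+u)(Y_i(u)-1)\big\}.$$

Then $H(2+u)\le G(u)$, with equality at $u=0$. At $u=0$ we have $\sum\nu_i(Y_i-1)Y_i'=0$, and so

$$G''(0)=\sum_i\nu_i\big\{Y_i^2\log^2Y_i+4Y_iY_i'\log Y_i+2(Y_i')^2\big\}.$$

The first summand is less than $0.26$ and the second is less than $-0.34$. Thus $G''(0)<0$, and $H(2-u)+H(2+u)<2H(2)$ for small $u\ne0$. ∎

**Remark 6.2** In [19, Example 4.1] the market answers the trader by choosing a martingale measure. In the market (5.1), no single such measure serves for all risk measures, even approximately. Take any $Q\in\mathcal Q_T$ and complete the market at the prices $Q$. By Theorem 6.1, for some risk measure the minimal risk is then strictly lower than in the original market with horizon $(1+\varepsilon)T$.
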